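# What a Sliding Window Is Worth: Identical Linear Filters Tracking a Random Walk over a Chain of Corrupted Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the length of a fusion window limits a distributed filter with noisy links. An $n$-dimensional random walk is measured exactly by one sensor and relayed along a directed chain of $N$ others. Each forwards its own estimate, and all apply the same time-invariant linear rule to a window of length $L$. The process and channel noises are white and isotropic, with variances $q\le\sigma^2$. We determine the least mean square error added by the channels, for all $N\ge2$ and $L\ge1$, up to factors depending only on $n$. For fixed $L$ and $qN\le\sigma^2$, it has order $\sigma\sqrt q\,N^{1/2+1/(4m)}$ with $m=n(L-1)+1$. In this regime we also find the leading constant for $n=1$. A window of order $\ln N$ is necessary and sufficient to match the order attainable with unlimited windows. For $n,L\ge2$, coupling the independent state coordinates improves the exponent. For a scalar state and nonnegative weights, no fixed window improves on the exponent of $L=1$.

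## I. Introduction

In many distributed filters, a sensor sends its neighbors its current estimate instead of its measurements. Over noisy links, the noise from one hop becomes part of the message on the next. Smoothing removes some of this noise, but it also delays the estimate for every sensor downstream.

Bounded mean square error (MSE) under collective observability was proved for ideal links in [2]. He, Johansson and Fang [1] proved it for channels that corrupt both the estimates and their parameter matrices. They also proposed fusing a sliding window of past estimates by covariance intersection (CI), and showed that this does not enlarge their error bound. The constant in their boundedness proof grows exponentially with the network size, and the benefit of the window is not quantified. This raises the question of what a window of a given length can achieve at best.

Scaling laws are known for related problems. They include static estimation from relative measurements [3] and network coherence under static and dynamic feedback [4], [5]. Chains and trees of estimators that relay noisy estimates of a constant state are studied in [6], [7], where the issue is the learning rate in time. Designed signaling over Gaussian networks is treated in [8], [9]. Noise accumulation through identical low-order filters is classical for repeater chains [10]. The closest study of memory that we know concerns private counting [11]. There, one memory cell improves a polynomial error exponent, and polylogarithmically many are nearly optimal. That problem has a single encoder and decoder and no cascade.

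We consider a random walk relayed along a directed chain, with isotropic white noises satisfying $q\le\sigma^2$. Our contributions are as follows.

- For a common time-invariant linear rule, we prove matching upper and lower bounds on the added error for every window length (Theorem 3.1). Algorithm 1 attains them.
- For a scalar, slowly drifting state and a fixed window, we obtain the exact asymptotic constant and an asymptotically optimal rule (Theorem 3.2).
- We examine three other classes of weights: nonnegative scalar weights, weights that repeat periodically along the chain, and arbitrary causal linear weights (Propositions 4.1–4.3).

These results differ from earlier work in three respects. First, although the model is narrower than that of [1], the bounds concern the true MSE and include a converse over all weights. Second, to our knowledge the optimal exponent as a function of window length has not been determined before. Third, the best rules couple coordinates that are statistically independent, a possibility excluded by the decoupling assumption in [5].

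Several of our tools are borrowed. Lemma 3.2 is a form of the Bode integral used in string stability [12], [13]. Geometrically spaced poles and zeros are standard in rational approximation [14], [15]. Spreading the damping of one coordinate to the others by mixing is the idea behind hypocoercivity [16].

Section II states the problem and Section III solves it. Section IV treats other classes of weights, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

### Notations

The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean or spectral norm and the Frobenius norm. The variable $z$ is the unit delay, and $\|\sum_kT_kz^k\|_2^2=\sum_k\|T_k\|_F^2$. We put $\zeta=1-z$. For $z=e^{\mathrm i\omega}$ with $0\le\omega\le\pi$, we put $t=|\zeta|=2\sin(\omega/2)$. Then $2\omega/\pi\le t\le\omega$ and
$$|1+\tau\zeta|^2=1+\tau(1+\tau)t^2,\qquad \tau\ge 0.\tag{1}$$
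Unless stated otherwise, $c$ and $C$ are positive constants depending only on $n$, and $a\asymp b$ means $cb\le a\le Cb$.

## II. Problem Formulation

### A. Motivating example

A station measures a slowly drifting temperature, which is needed at $N$ further stations along a pipeline. If each station repeats what it hears, the last one receives the sum of $N$ channel noises. If each station smooths heavily, the last one sees an outdated temperature. All stations run the same program, and the designer must decide how many past estimates it should store.

### B. Preliminaries

The state obeys
$$x_{k+1}=x_k+w_k,\qquad x_k\in\mathbb R^n,\quad x_0=0.$$
The sensors form the chain $0\to1\to\dots\to N$, with $N\ge2$. We follow the prediction, update and fusion steps of [1]. Sensor $0$ measures the state exactly, so its updated estimate is $\tilde x_{k,0}=x_k$. Sensor $i\ge1$ has no measurement, so $\tilde x_{k,i}=\hat x_{k-1,i}$, where $\hat x_{k,i}$ is its fused estimate. At time $k\ge1$ it receives
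$$\check x_{k,i}=\tilde x_{k,i-1}+\varepsilon_{k,i}.$$
All estimates and messages vanish for $k\le0$. A sensor reads its own memory without noise.

**Assumption 2.1.** The vectors $w_k$ and $\varepsilon_{k,i}$ are mutually independent and have zero mean. Their covariances are $qI$ and $\sigma^2I$, respectively, with $0<q\le\sigma^2$.

We write $\lambda=\sigma/\sqrt q\ge1$.

**Definition 2.1.** A *window rule of length $L$* is a recursion
$$\hat x_{k,i}=\sum_{l=0}^{L-1}\big(B_l\check x_{k-l,i}+W_l\tilde x_{k-l,i}\big),\qquad 1\le i\le N,\tag{2}$$
where the real $n\times n$ matrices $B_l,W_l$ do not depend on $k$ or $i$. They may depend on $N$, $q$ and $\sigma$.

The last $i-1$ state increments cannot yet have reached sensor $i$. Its best steady-state MSE over ideal channels is therefore $(i-1)nq$.

**Definition 2.2.** The *excess error* is
$$J=\max_{1\le i\le N}\ \sup_{k\ge1}\Big(E\|\hat x_{k,i}-x_k\|^2-(i-1)nq\Big).$$
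Its infimum over window rules of length $L$ is $J_L^*$.

Plain forwarding, $\hat x_{k,i}=\check x_{k,i}$, gives $J=nN\sigma^2$.

### C. Problem

**(a)** How does $J_L^*$ depend on $N$, $L$ and the noise levels? (Theorems 3.1 and 3.2)

**(b)** How long must the window be to match the order of an unlimited one? (Corollary 3.1)

**(c)** What changes when the weights are restricted or given more freedom? (Section IV)

## III. Optimal Sliding-Window Filter Design

Assumption 2.1 is in force throughout. Rule (2) has the transfer matrix
$$H(z)=\Big(I-\sum_{l=0}^{L-1}W_lz^{l+1}\Big)^{-1}\sum_{l=0}^{L-1}B_lz^l .$$
Call a real rational matrix *admissible* if it has no pole in $|z|\le1$ and equals $I$ at $z=1$.

**Lemma 3.1.** *For a window rule, $J=\max_{i\le N}J_i$, where*
$$J_i=q\Big\|\frac{I-H^i}{1-z}\Big\|_2^2+\sigma^2\sum_{j=1}^i\|H^j\|_2^2 .\tag{3}$$
*In particular, $J<\infty$ if and only if $H$ is admissible.*

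*Proof.* See Appendix A.

We call the two parts of (3) the *lag term* and the *noise term*. The next lemma shows that attenuation at any frequency must be paid for with lag.

**Lemma 3.2.** *If $T$ is admissible, then*
$$\Big\|\frac{I-T}{1-z}\Big\|_2^2\ge\frac1\pi\int_0^\pi\frac{\|T\|_F^2-n-\ln|\det T|^2}{t^2}\,d\omega .$$
*If also $\|T\|\le1$ on the unit circle, the left side is at most $\operatorname{Tr}T'(1)$.*

*Proof.* See Appendix B.

Lag and noise turn out to balance when the attenuation per hop is proportional to $t$. However, $|\det H|^2$ is rational in $t^2$, so its asymptotic Bode plot can only zigzag around this profile. The following lemma counts the turns.

**Lemma 3.3.** *Let $d_0,d_1,d_2\ge0$ be integers, let $c_0,\alpha_j,\beta_j$ be nonzero complex numbers, and set*
$$F(s)=c_0s^{2d_0+1}\frac{\prod_{j=1}^{d_1}(1-s^2/\alpha_j)}{\prod_{j=1}^{d_2}(1-s^2/\beta_j)},$$
$$\Phi(v)=\ln|c_0|+(2d_0+1)v+\sum_j(2v-\ln|\alpha_j|)_+-\sum_j(2v-\ln|\beta_j|)_+ .$$
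*Then $\Phi$ has odd integer slopes and at most $2d_2+1$ maximal intervals of monotonicity. Moreover, $\big|\ln|F(e^v)|-\Phi(v)\big|\le1$ outside a set of measure at most $2(d_1+d_2)$.*

*Proof.* See Appendix C.

We now design the filter. Put
$$m=n(L-1)+1,\qquad K_\mu=\min\Big\{N^{1/(4\mu)},\ (\lambda\sqrt N)^{1/(4\mu-1)}\Big\},\quad \mu=1,2,\dots$$
For each $n$, fix a real symmetric matrix $\Gamma$ with eigenvalues $1,\dots,n$ whose eigenvectors have no zero entry. Eigenvectors of simple eigenvalues vary continuously with the matrix. Hence some $\eta=\eta(n)\in(0,1/2]$ has the following property.

**(P)** Every complex matrix within distance $2\eta(n+1)$ of $\Gamma$ has a basis of unit eigenvectors with condition number at most $2$, all of whose entries have squared modulus at least $\eta$.

> **Algorithm 1: Multiscale sliding-window fusion**
>
> **Parameters.** Set $\mu=\min\{m,\lceil\ln N\rceil\}$, $K=K_\mu$, $\delta=\lambda K/\sqrt N$ and $\theta=\mu\delta/\eta$.
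>
> **Sections.** For $r=1,\dots,\mu-1$, set $\tau_r=N\delta K^{-4r}$ and
> $$f_r=1-\frac{\delta\zeta}{1+\tau_r\zeta}.\tag{4}$$
> Assign each section to one coordinate, with at most $L-1$ sections per coordinate. Let $\Lambda$ be the diagonal matrix whose entries are the products of the assigned sections. An empty product is $1$.
>
> **Fusion.** Every sensor applies $H=(I+\theta\zeta\Gamma)^{-1}\Lambda$ to the sequence it receives.

This is a window rule of length $L$. Indeed, write $\Lambda=\Lambda_d^{-1}\Lambda_n$ with diagonal polynomial matrices of degree at most $L-1$. Then $H=D^{-1}\Lambda_n$, where $D=\Lambda_d(I+\theta\zeta\Gamma)$ has degree at most $L$ and is invertible on $|z|\le1$. Multiplying $D$ and $\Lambda_n$ on the left by $D(0)^{-1}$ gives (2).

**Theorem 3.1.** *Under Assumption 2.1, for all $N\ge2$ and $L\ge1$,*
$$J_L^*\asymp\sigma\sqrt{qN}\;m\,(K_m-1).$$
*The constants depend only on $n$, and Algorithm 1 attains the upper bound.*

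*Proof.* See Appendices D and E.

**Corollary 3.1.** *Fix $n$ and let $N\to\infty$.*

1. *If $L$ is fixed and $qN\le\sigma^2$, then $J_L^*=\Theta(\sigma\sqrt q\,N^{1/2+1/(4m)})$. The optimal worst-sensor MSE itself has the same order.*
2. *If $L$, $q$ and $\sigma$ are fixed, then $J_L^*=\Theta(N^{2m/(4m-1)})$.*
3. *We have $\inf_LJ_L^*\asymp\sigma\sqrt{qN}\ln N$. A length $L=L(N)$ attains this order if and only if $L=\Omega(\ln N)$.*
4. *If the weights must be diagonal, items 1 and 2 hold with $L$ in place of $m$.*

*Proof.* Items 1 and 2 follow by evaluating $K_m$. In item 1, the ideal-channel error is at most $nqN\le n\sigma\sqrt{qN}$. Item 3 follows from $N^{1/(8m)}\le K_m\le N^{1/(4m)}$. For item 4, (3) splits into $n$ scalar problems. ∎

Thus, for $n,L\ge2$, filtering independent coordinates separately loses a power of $N$. With coupling, a section placed on one coordinate damps the noise in all of them over many hops.

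For a scalar state in the slow-drift regime, the constant can also be found.

**Theorem 3.2.** *Let $n=1$, fix $L$, and let $N\to\infty$ with $qN\le\sigma^2$. Put $\kappa=(16N/\pi)^{1/(4L)}$. Then*
$$J_L^*=(1+o(1))\,L\kappa\,\sigma\sqrt{qN}.$$
*This value is attained by $H=f_1\cdots f_L$, with $f_r$ as in (4) and*
$$\delta=\frac{\lambda\kappa}{2\sqrt N},\qquad\tau_r=\frac\delta2\big(1+\kappa^{4(L-r)}\big).$$

*Proof.* See Appendix F.

## IV. Other Classes of Fusion Weights

For a scalar state, CI forms a convex combination of the stored estimates. The first result shows how much a common rule of this form loses.

**Proposition 4.1.** *Let $n=1$. Every window rule of length $L$ with $B_l,W_l\ge0$ satisfies*
$$J\ge c\,\sigma\sqrt{qN}\,\min\big\{N^{1/4},\ (\lambda\sqrt N/L)^{1/3}\big\}.$$

*Proof.* See Appendix G.

For fixed $L$, this is the order of $J_1^*$. To reach the order $\sigma\sqrt{qN}\ln N$, nonnegative weights need $L=\Omega(\lambda\sqrt N/\ln^3N)$, whereas signed weights need only $L=O(\ln N)$.

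The requirement of a common rule matters, because different sensors can share the sections between them.

**Proposition 4.2.** *Fix $n$, $L$ and $p$, and let $N\ge2p$. Allow the weights in (2) to depend on $i \bmod p$. Then the least excess error has order $\sigma\sqrt{qN}\,K_{pn(L-1)+1}$, with constants depending on $n$, $L$ and $p$.*

*Proof.* See Appendix H.

The weights in [1] vary with time and sensor, and they are random because they are computed from corrupted parameter matrices. Such weights fall outside the preceding lower bounds. The last result allows them.

**Proposition 4.3.** *Let each sensor $i\ge1$ obtain its estimate by any causal linear map of its received sequence. The coefficients may be random, provided they are jointly independent of the noises $w,\varepsilon$. Then $J\ge\sigma\sqrt{qN}/50$.*

*Proof.* See Appendix I.

Algorithm 1 with $L=\lceil\ln N\rceil$ is therefore within a factor $C\ln N$ of every filter in this class.

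## V. Examples

Both examples are closed-form consequences of Section III. No simulations are reported.

### A. Example 1

The table gives the exponent of $N$ in the excess error. In the third column, the factor $\sigma\sqrt q$ is taken out.

| Class of common rules | $m$ | $qN\le\sigma^2$ | Fixed $q,\sigma$ |
|---|---|---|---|
| $L=1$, any $n$ | 1 | 3/4 | 2/3 |
| $L=2$, diagonal weights | 2 | 5/8 | 4/7 |
| $L=2$, $n=2$, full matrices | 3 | 7/12 | 6/11 |
| $L=3$, $n=2$, full matrices | 5 | 11/20 | 10/19 |

The exponents are close to one another, so the gains from longer windows emerge only on long chains.

### B. Example 2

For $n=1$ and $L=2$, put $\tau=\delta(1+\kappa^4)/2$. The rule of Theorem 3.2 is
$$\hat x_{k,i}=\frac{(1+\tau-\delta)\check x_{k,i}-(\tau-\delta)\check x_{k-1,i}+(\tau+\delta+2\tau\delta)\hat x_{k-1,i}-\tau\delta\,\hat x_{k-2,i}}{(1+\tau)(1+\delta)} .$$
Both older entries have negative weights, consistent with Proposition 4.1.

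## VI. Conclusion

For a random walk relayed along a chain by identical time-invariant linear filters, the effect of the window is governed by the single number $n(L-1)+1$. A logarithmic window matches the order of an unlimited one. For general time-varying linear filters, our upper and lower bounds differ by a factor $\ln N$, and we have not closed this gap. Other dynamics, two-way links and nonlinear filters are not covered by our lower bounds.

## Appendix

### A. Proof of Lemma 3.1

In terms of generating functions, $\hat x_1=H(x+\varepsilon_1)$ and $\hat x_i=H(z\hat x_{i-1}+\varepsilon_i)$ for $i\ge2$. Since $x=zw/(1-z)$,
$$x-\hat x_i=\Big(\frac{1-z^{i-1}}{1-z}I+z^{i-1}\frac{I-H^i}{1-z}\Big)zw-\sum_{j=1}^iz^{j-1}H^j\varepsilon_{i-j+1}.$$
The two series in parentheses have disjoint supports, and the first has squared norm $(i-1)n$. The MSE at time $k$ is a partial sum of weighted squared coefficients. It therefore increases to $(i-1)nq+J_i$. A rational function has square-summable coefficients exactly when it has no pole in $|z|\le1$, which gives the last claim. ∎

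### B. Proof of Lemma 3.2

The function $\Psi=e^{\,n-\operatorname{Tr}T}\det T$ is analytic near the closed unit disc. Since $T(1)=I$, we have $\Psi(1)=1$ and $\Psi'(1)=0$. Hence $t^{-2}\ln|\Psi|$ is integrable on the circle. By subharmonicity, for $0<\varrho<1$,
$$\frac{\ln|\Psi(\varrho)|}{1-\varrho^2}\le\frac1\pi\int_0^\pi\frac{\ln|\Psi|}{(1-\varrho)^2+\varrho t^2}\,d\omega .$$
As $\varrho\to1$, the left side tends to $0$. Dominated convergence gives $\int_0^\pi t^{-2}\ln|\Psi|\,d\omega\ge0$. The first claim now follows from the identity
$$\|I-T\|_F^2=\|T\|_F^2-n-\ln|\det T|^2+2\ln|\Psi| .$$

If $\|T\|\le1$ and $T=\sum_kT_kz^k$, then
$$\|I-T\|_F^2\le2\operatorname{Re}\operatorname{Tr}(I-T)=\sum_k\operatorname{Tr}(T_k)\,|1-z^k|^2 .$$
The mean of $|1-z^k|^2/t^2$ over the circle is $k$, and $\sum_kk\operatorname{Tr}T_k=\operatorname{Tr}T'(1)$. ∎

### C. Proof of Lemma 3.3

The slopes of $\Phi$ are odd, and the first is positive. The slope can decrease only at the points $\frac12\ln|\beta_j|$. Thus $\Phi$ has at most $d_2$ local maxima, and so at most $2d_2+1$ monotone pieces.

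For complex $u$ with $|u|\notin\{0,1\}$,
$$\big|\ln|1-u|-(\ln|u|)_+\big|\le-\ln\big(1-e^{-|\ln|u||}\big).$$
For $u=e^{2v}/\alpha$, the right side has integral $\pi^2/6<2$ over $v\in\mathbb R$. Sum over the $d_1+d_2$ factors and apply Markov's inequality. ∎

### D. Proof of Theorem 3.1: upper bound

We first show that the construction in Algorithm 1 gives
$$J\le C\mu K\sigma\sqrt{qN}\tag{5}$$
for any integer $\mu\ge1$ and any assignment of sections to coordinates. Note that
$$qN\delta=\sigma^2K^2/\delta=K\sigma\sqrt{qN}.$$

Since $K^{4\mu}\le N$, we have $\tau_r\ge\delta$. By (1),
$$1-|f_r|^2=\frac{\delta(1+2\tau_r-\delta)t^2}{1+\tau_r(1+\tau_r)t^2},\qquad\text{so}\qquad\frac1{1-|f_r|^2}\le\frac1{\delta\tau_rt^2}+\frac{\tau_r}\delta .\tag{6}$$
In particular $\|\Lambda\|\le1$ and $\|H\|^2\le(1+\theta(1+\theta)t^2)^{-1}$.

*Lag term.* By Lemma 3.2, the lag term of every sensor is at most
$$qN\operatorname{Tr}H'(1)=qN\big(\theta\operatorname{Tr}\Gamma+(\mu-1)\delta\big)\le C\mu\, qN\delta .$$

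*Noise term.* Put $S(\omega)=\sum_{j=1}^N\|H^j\|^2$. The bound on $\|H\|$ gives
$$S\le N,\qquad S\le\frac1{\theta(1+\theta)t^2}\le\frac1{\delta(1+\delta)t^2}.\tag{7}$$
We claim that, for every $r\le\mu-1$,
$$S\le\frac4\eta\Big(\frac1{\delta\tau_rt^2}+\frac{\tau_r}\delta\Big).\tag{8}$$
If $\theta t\ge1$, then (7) gives $S\le1\le\tau_r/\delta$.

Suppose $0<\theta t<1$. Each section satisfies $|1-f_r|\le\delta t$, so $\|I-\Lambda\|\le\eta\theta t\le1/2$ and $\|\Lambda^{-1}-I\|\le2\eta\theta t$. Moreover,
$$H^{-1}=I+\theta\zeta\tilde\Gamma,\qquad\tilde\Gamma=\Gamma+(\Lambda^{-1}-I)\Big(\Gamma+\frac I{\theta\zeta}\Big).$$
Hence $\|\tilde\Gamma-\Gamma\|\le2\eta(n+1)$, and $H$ has an eigenbasis as in (P). If $Hu=\chi u$ for a vector $u$ of this basis, then
$$|\chi|^2\le\|\Lambda u\|^2\le1-\eta(1-|f_r|^2),$$
because the coordinate carrying $f_r$ holds at least a fraction $\eta$ of $\|u\|^2$. Since $\|H^j\|^2\le4\max|\chi|^{2j}$, summing over $j$ and using (6) proves (8).

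Split $[0,\pi]$ at those points $\omega_r=K^{4r+2}/(N\delta)$, $0\le r\le\mu-1$, that lie in it, and use $t\ge2\omega/\pi$.

- Below $\omega_0$, the integral of $S$ is at most $N\omega_0=K^2/\delta$.
- On $[\omega_{r-1},\omega_r]$, use (8) with $\tau_r\omega_{r-1}=K^{-2}$ and $\tau_r\omega_r=K^2$. The integral is at most $CK^2/\delta$.
- Above $\omega_{\mu-1}$, (7) bounds the integral by $C\frac{K^2}\delta\cdot\frac{N\delta}{(1+\delta)K^{4\mu}}$. The last fraction is at most $1$, because $N\delta/(1+\delta)\le\min\{N,\lambda\sqrt NK\}\le K^{4\mu}$.

As $\|\cdot\|_F^2\le n\|\cdot\|^2$, the noise term is at most $C\mu\sigma^2K^2/\delta$. This proves (5).

Finally, take $\mu=\min\{m,\lceil\ln N\rceil\}$, and recall that $K_m\ge N^{1/(8m)}$ and $\lceil\ln N\rceil\le2\ln N$. If $\mu=m$, then $K_m\ge e^{1/16}$, so $K_m\le C(K_m-1)$. Otherwise $\mu K\le2e^{1/4}\ln N\le Cm(K_m-1)$. ∎

### E. Proof of Theorem 3.1: lower bound

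Let $H$ be admissible. On the unit circle define
$$G=|\det H|^{-2}-1,\qquad\xi=\frac Nn\ln(1+G),\qquad s=\lambda\sqrt N\,t .$$

*Step 1: reduction to a scalar integral.* The arithmetic–geometric mean inequality for singular values gives $\|H^j\|_F^2\ge ne^{-j\xi/N}$. Apply Lemma 3.2 to $T=H^N$, and use $d\omega\ge dt$. This yields
$$J\ge J_N\ge\frac n\pi\sigma\sqrt{qN}\,X,\qquad X=\int_0^{2\lambda\sqrt N}\Theta(s)\frac{ds}s,\tag{9}$$
where
$$\Theta(s)=\frac{e^{-\xi}-1+\xi}s+\frac sN\sum_{j=1}^Ne^{-j\xi/N}.$$
Both terms of $\Theta$ are nonnegative, and
$$\begin{aligned}\xi\le2&\ \Longrightarrow\ \Theta>s/8,\\ \xi\ge2&\ \Longrightarrow\ \Theta\ge\xi/(2s),\\ 2\le\xi\le2N&\ \Longrightarrow\ \Theta\ge\xi/(2s)+s/(4\xi).\end{aligned}\tag{10}$$
For the last line, the sum equals $(1-e^{-\xi})/(e^{\xi/N}-1)$, which is at least $2e^{-2}N/\xi$.

By (10), $\Theta\ge1/8$ on $[1,\sqrt N]$. Hence
$$X\ge\tfrac1{16}\ln N.\tag{11}$$

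*Step 2: a small $\Theta$ confines the attenuation.* For $Y\ge1$, let
$$I_Y=\big[8Y,\ \min\{N/Y,\lambda\sqrt N\}\big].$$
Call $s\in I_Y$ *good* if $\Theta(s)\le Y$. The other points of $I_Y$ have measure at most $X/Y$ in the variable $v=\ln s$.

At a good point, the three lines of (10) give in turn $\xi>2$, then $\xi\le2Ys\le2N$, then $\xi\ge s/(4Y)$. For $0\le\xi\le2N$ we have $\xi\le NG\le e^{2n}\xi/2$. So $F(s)=NG/s$ satisfies
$$\frac1{4Y}\le F(s)\le e^{2n}Y\qquad\text{at every good point.}\tag{12}$$

*Step 3: counting.* The numerator of $\det H$ has degree at most $n(L-1)=m-1$, and its denominator has degree at most $nL$. On the unit circle, the squared modulus of a real polynomial of degree $d$ is a real polynomial of degree at most $d$ in $t^2$. Thus $G$ is a real rational function of $s^2$, with denominator degree at most $m-1$ and numerator degree at most $nL$. It vanishes at $s=0$.

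If $G\equiv0$, there are no good points. Otherwise $F$ has the form in Lemma 3.3, with
$$d_2\le m-1,\qquad d_0+d_1\le nL-1 .\tag{13}$$
By (12) and that lemma, all good points outside a set of measure $Cm$ satisfy
$$|\Phi(v)|\le\ln Y+2n+1.\tag{14}$$
The slopes of $\Phi$ have modulus at least $1$. So each of its at most $2m-1$ monotone pieces satisfies (14) on a set of measure at most $2\ln Y+4n+2$. Adding up the measures in $I_Y$, we get in either case
$$\ln\frac{\min\{N/Y,\lambda\sqrt N\}}{8Y}\le\frac XY+(4m-2)\ln Y+Cm .$$
This also holds trivially when $I_Y$ is empty.

Take $Y=\max\{1,X/m\}$. Then
$$\min\{NY^{-4m},\ \lambda\sqrt N\,Y^{-(4m-1)}\}\le e^{Cm},$$
so $Y\ge K_m/C_1$ for some $C_1=C_1(n)$. If $K_m>C_1$, then $Y>1$ and $X=mY\ge mK_m/C_1$. If $K_m\le C_1$, then (11) gives
$$m(K_m-1)\le mK_m\ln K_m\le\tfrac14C_1\ln N\le4C_1X .$$
In both cases (9) completes the proof. ∎

### F. Proof of Theorem 3.2

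In this proof, constants may depend on $L$. We use
$$\int_0^\infty\frac{1-e^{-y^2}}{y^2}dy=\sqrt\pi,\qquad\int_0^\infty\frac{dy}{1+y^2}=\frac\pi2,\qquad\int_0^\infty\frac{\ln(1+y^2)}{y^2}dy=\pi .\tag{15}$$

*Upper bound.* Since $\tau_L=\delta$, the numerator of $H$ has degree at most $L-1$. So $H$ is a window rule of length $L$. By Lemma 3.2, each lag term is at most $qNL\delta=\frac12L\kappa\sigma\sqrt{qN}$.

The largest noise term is
$$\frac{\sigma^2}\pi\int_0^\pi\frac{1-(1+G)^{-N}}G\,d\omega,$$
and the integrand decreases in $G=|H|^{-2}-1$. Put $\rho_r=\delta\kappa^{4(L-r)}/2$. Since $\delta\ge\kappa/2\to\infty$, identity (1) gives, for large $N$,
$$G\ge\sum_{r=1}^L\big(|f_r|^{-2}-1\big)\ge\sum_{r<L}\frac{2\delta\rho_rt^2}{1+\rho_r^2t^2}+2\delta\rho_Lt^2 .$$
Split $[0,\pi]$ into $L$ ranges at $1/\rho_1<\dots<1/\rho_{L-1}$.

On the first range, put $\omega=y/\sqrt{2N\delta\rho_1}$. Then $NG\ge cy^2$ throughout, and $NG\ge(1-o(1))y^2$ for each fixed $y>0$. By dominated convergence and (15), the integral over this range is at most
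$$(1+o(1))\frac{N\sqrt\pi}{\sqrt{2N\delta\rho_1}}=(1+o(1))\frac{\pi\kappa^2}{4\delta}.$$

On range $r\ge2$, put $\omega=y/\sqrt{\rho_{r-1}\rho_r}$ and keep only the terms $r-1$ and $r$. Then $\rho_{r-1}G/(2\delta)$ is at least $c(1+y^2)$ throughout, and at least $(1-o(1))(1+y^2)$ for each fixed $y>0$. The integral is again at most $(1+o(1))\pi\kappa^2/(4\delta)$.

The noise term is therefore at most $(1+o(1))\sigma^2L\kappa^2/(4\delta)=(1+o(1))\frac12L\kappa\sigma\sqrt{qN}$.

*Lower bound.* Put $K=N^{1/(4L)}$. By (9), it suffices to consider sequences of rules with $X=O(K)$. We first determine their shape, using Appendix E with $Y=K$.

Since $\lambda\sqrt N\ge N$, we have $I_K=[8K,N/K]$, whose length in $v$ is $(4L-2)\ln K-\ln8$. Call a point of $I_K$ *regular* if $G>0$ and $|\Phi|\le\ln K+3$ there. By (12) and (14), the nonregular points have measure $O(1)$.

There are at most $2L-1$ monotone pieces, and the regular points in each have measure at most $2\ln K+6$. For large $N$ there must therefore be exactly $2L-1$ pieces, each with regular measure $2\ln K+O(1)$. This has three consequences.

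- $\Phi$ has $L-1$ local maxima and $L-1$ local minima. By (13), $d_0=0$ and $d_1=d_2=L-1$, and all $\alpha_j,\beta_j$ have distinct moduli. They are real, since nonreal ones would occur in conjugate pairs.
- $G$ is positive somewhere on every piece, so it does not change sign at any corner. Hence $c_0>0$ and all $\alpha_j,\beta_j$ are negative.
- The $j$th corner lies at $v=(2j+1)\ln K+O(1)$. On the first piece $\Phi=v+\ln c_0$, and its regular measure forces $\ln c_0=-2\ln K+O(1)$.

Consequently
$$NG=\frac{s^2}{a_1^2}\prod_{r=1}^{L-1}\frac{1+s^2/a_{r+1}^2}{1+s^2/b_r^2},\qquad a_r\asymp K^{4r-3},\quad b_r\asymp K^{4r-1}.$$
Put $g_0=1$ and $g_r=\prod_{j\le r}b_j^2/a_j^2$, where $b_L>0$ is defined by $g_L=N$. Then $b_L\asymp K^{4L-1}$ and $g_r\asymp K^{4r}$.

For $n=1$, the integral in (9) reads
$$X=\int_0^{2\lambda\sqrt N}\Big(\frac{e^{-\xi}-1+\xi}{s^2}+\frac{1-e^{-\xi}}{NG}\Big)ds,\qquad\xi=N\ln(1+G).$$
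Fix $M>1$ and let $y$ range over $[1/M,M]$. For large $N$, the $2L$ ranges of $s$ in the table below are disjoint and lie in the domain of integration. The middle column holds uniformly in $y$, up to a factor $1+o(1)$. By (15), the last column bounds the contribution to $X$ from below, up to a factor that tends to $1$ as $N\to\infty$ and then $M\to\infty$.

| Range | $NG$ | Contribution |
|---|---|---|
| $s=a_1y$ | $y^2$ | $\sqrt\pi\,a_1$ |
| $s=a_ry$, $2\le r\le L$ | $g_{r-1}(1+y^2)$ | $\frac\pi2\,a_r/g_{r-1}$ |
| $s=b_ry$, $1\le r<L$ | $g_ry^2/(1+y^2)$ | $\frac\pi2\,g_r/b_r$ |
| $s=b_Ly$ | $Ny^2$ | $\pi\,g_L/b_L$ |

The product of the $2L$ contributions is
$$\pi^{3/2}(\pi/2)^{2L-2}\sqrt N=(\pi\kappa/2)^{2L},$$
whatever the values of $a_r$ and $b_r$. The arithmetic–geometric mean inequality gives $X\ge(1-o(1))\pi L\kappa$. Now apply (9). ∎

### G. Proof of Proposition 4.1

If $L>\lambda\sqrt N$, the claim follows from (9) and (11). Assume $L\le\lambda\sqrt N$ and $J<\infty$.

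With $B(z)=\sum_lB_lz^l$, admissibility gives $B(1)=1-\sum_lW_l>0$. Hence
$$H=\frac{B(z)}{B(1)}\cdot\frac1{1+\sum_{l=1}^L\nu_l(1-z^l)},\qquad\nu_l=\frac{W_{l-1}}{B(1)}\ge0 .$$
Both factors are probability generating functions. If the first has mean $\delta_1$, its variance is at most $L\delta_1$. The second has mean $\delta_2=\sum l\nu_l$ and variance $\delta_2^2+\sum l^2\nu_l$. So $H$ generates a law with mean $\delta=\delta_1+\delta_2$ and variance $V\le\delta^2+L\delta$.

Let $U,U'$ be independent with generating function $H^N$. The lag term of sensor $N$ is
$$q\sum_{k\ge0}P(U>k)^2=q\,E\min\{U,U'\}\ge q\big(N\delta-\sqrt{NV/2}\big).\tag{16}$$
Also $|H^j|^2\ge1-NV\omega^2$ for $j\le N$. With $Z=J/(\sigma\sqrt{qN})$, the noise term therefore gives
$$Z\ge c\lambda\sqrt N\min\{1,(NV)^{-1/2}\}.\tag{17}$$

If $N\delta<2L$, then $NV\le4L^2$. Hence $Z\ge c\lambda\sqrt N/L\ge c(\lambda\sqrt N/L)^{1/3}$.

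If $N\delta\ge2L$, then $NV\le N^2\delta^2$, and (16) gives $N\delta\le4Z\lambda\sqrt N$. Thus
$$\max\{1,NV\}\le16Z^2\lambda^2+4LZ\lambda\sqrt N .$$
By (17), either $Z^4\ge cN$ or $Z^3\ge c\lambda\sqrt N/L$. ∎

### H. Proof of Proposition 4.2

Here constants may depend on $n$, $L$ and $p$. Let $H_1,\dots,H_p$ be the rules in one period, and put $\mu=pn(L-1)+1$. Formula (3) holds with powers of $H$ replaced by products over consecutive sensors.

*Lower bound.* Let $\bar H=H_p\cdots H_1$ and $N'=\lfloor N/p\rfloor$. A finite error at sensor $p$ makes $\bar H$ admissible. At sensor $pN'$, keep only the noise of links $1,p+1,2p+1,\dots$. What remains is (3) for $\bar H$ with $i=N'$. The numerator and denominator of $\det\bar H$ have degrees at most $\mu-1$ and $pnL$. Appendix E uses the window structure only through these degrees, so it applies with $\mu,N'$ in place of $m,N$. For fixed $\mu$ and $p$, the resulting bound has order $\sigma\sqrt{qN}K_\mu$.

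*Upper bound.* Take the parameters of Appendix D for this $\mu$. Assign the sections so that $\Lambda=\Lambda_1\cdots\Lambda_p$, with at most $L-1$ sections per coordinate in each factor. Use the length-$L$ rules
$$H_j=\frac{\Lambda_j}{1+\delta\zeta}\quad(j<p),\qquad H_p=(I+\theta\zeta\Gamma)^{-1}\Lambda_p .$$
Each has norm at most $|1+\delta\zeta|^{-1}\le1$, so every lag term is at most $CqN\delta$ by Lemma 3.2.

We have $\bar H=(1+\delta\zeta)^{1-p}H$, with $H$ as in Appendix D. Fix a sensor and consider the products of consecutive rules ending at it. For each $j\ge1$, at most $p$ of them contain exactly $j$ complete blocks $\bar H$, and these have norm at most $\|H^j\|$. At most $2p$ contain no complete block. Each of those contributes at most
$$n\sigma^2\|(1+\delta\zeta)^{-1}\|_2^2=\frac{n\sigma^2}{1+2\delta}\le \frac{n\sigma^2K^2}{\delta}.$$
The noise estimate in Appendix D completes the proof. ∎

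### I. Proof of Proposition 4.3

Assume $J<\infty$. Put $u_{k,0}=x_k$ and $u_{k,i}=\hat x_{k+i-1,i}$. Then $u_{\cdot,i}$ is a causal linear function of $u_{\cdot,i-1}$ plus channel noise, and $E\|u_{k,i}-x_k\|^2\le J$ for $k\ge1$.

Fix a unit vector $e$. Let $g^l_{k,i}$ be the value of $u_{k,i}$ when $w_{l-1}=e$ and all other noises vanish. It is zero for $k<l$. Put $k_0=\lfloor4J/q\rfloor+1$, and let $\mathcal M$ be the linear map from all channel noises to $u_{k_0,N}$. Conditioning on the coefficients gives
$$q\sum_{l=1}^kE\|g^l_{k,i}-e\|^2\le J,\qquad\sigma^2E\|\mathcal M\|_F^2\le J .$$
Now draw $l$ uniformly from $\{1,\dots,k_0\}$, independently of everything else. Since $J/(qk_0)\le1/4$,
$$E\|g^l_{k_0,N}\|\ge\tfrac12,\qquad E\|g^l_{k,i}\|^2\le\tfrac52\quad(k\le k_0).$$

If the state is zero and the only channel noise is the sequence $g^l_{\cdot,i-1}$ on link $i$, then $u_{k_0,N}=g^l_{k_0,N}$. Averaging over the $N$ links gives $g^l_{k_0,N}=\mathcal M\gamma$, where $\gamma$ has the entries $g^l_{k,i-1}/N$ for $1\le k\le k_0$ and $1\le i\le N$, and is zero elsewhere. Thus $E\|\gamma\|^2\le5k_0/(2N)$. The Cauchy–Schwarz inequality yields
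$$\frac14\le\frac J{\sigma^2}\cdot\frac{5k_0}{2N}.$$
As $k_0\le5\max\{1,J/q\}$, we conclude that $J\ge\min\{\sigma^2N/50,\ \sigma\sqrt{qN/50}\}\ge\sigma\sqrt{qN}/50$. ∎
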